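\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}
\def\eop{\hfill$\blacksquare$\medskip}
\def\f{{\bf f}}
\def\g{{\bf g}}

\title{Chains of partial user equilibria in the traffic assignment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a partial user equilibrium, all used routes take the same time but some unused route is shorter. Jin's perturbation-based method seeks user equilibrium by placing a little flow on every shorter route and letting a route choice dynamical system settle again. We ask how many perturbations it needs. We consider acyclic networks with one origin-destination pair, fixed demand and separable nondecreasing link performance functions, and we take each equilibrium to be computed exactly. Say that two links cross if all four ways of using or avoiding them occur among the routes. We prove that one perturbation suffices for all demands, initial states and strictly increasing functions if and only if any two crossing links are separated by a node that lies on every route. From an all-or-nothing initial state, one perturbation suffices on every network. From the two shortest routes, however, the method can need $2^{n+1}-1$ perturbations on a network with fewer than $24n$ routes and affine functions, and it is PSPACE-complete to decide whether it ever uses a given route.
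\end{abstract}

\section{Introduction}
A {\em user equilibrium} (UE) of a road network satisfies two conditions \citep{wardrop}: the used routes of an {\em origin-destination} (O-D) pair take equal time, and no unused route is shorter. \citet{jin} proposed a dynamical system of route choice whose equilibria are the states that satisfy the first condition. Those that fail the second are {\em partial user equilibria} (PUE), and they are unstable. This leads to his {\em perturbation-based method}: follow the system to an equilibrium, shift a little flow to each shorter route, and repeat. In his three-link example, each of the six PUE reaches UE after one perturbation. He suggested that starting from the $K$ shortest routes, in place of an all-or-nothing assignment, could lead to UE with few perturbations or none.

The method is a form of column generation \citep{lnt}, and much is known about relatives that admit one variable at a time. The network simplex method can take exponentially many steps \citep{zadeh}, and predicting it is NP-hard \citep{ds}. Wolfe's minimum-norm-point method can also take exponentially many steps \citep{dhr}, and \citet{dm} showed that predicting it under its original insertion rule is PSPACE-hard. For rules that take all improving directions together, there are exponential lower bounds on abstract cubes \citep{ss}, for parity games \citep{friedmann} and for Markov decision processes \citep{fearnley}, and there is a PSPACE-completeness theorem for games \citep{fs}. These results do not cover Jin's method, which admits every shorter route of an actual road network and then re-equilibrates completely. On the positive side, \citet{fotakis} showed that, in a best response sequence of finitely many drivers on an extension-parallel network, each driver moves at most once. Network structure is also known to decide whether Braess's paradox and its informational variant can occur \citep{milchtaich,ammo}.

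Here we ask when one perturbation is enough, and how many can be needed otherwise. For acyclic networks with one O-D pair and exactly computed equilibria, we give three answers. First, we characterize the networks on which one perturbation suffices for all initial states and all strictly increasing link performance functions. This class contains Braess's network and omits some series-parallel networks, so it differs from the classes in the studies above. Second, in the worst case the advice on initial states should be reversed: $K=1$ never needs more than one perturbation, whereas $K=2$ can need exponentially many. Third, with $K=2$ the method can evaluate quantified Boolean formulas. The last two results need only affine functions and routes of at most four links.

Section 2 describes the method. Section 3 treats the cases in which one perturbation suffices. Section 4 constructs exponentially long chains of PUE, and Section 5 proves the hardness of prediction. Section 6 discusses the scope of the results.

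\section{Partial user equilibria and the perturbation-based method}
A {\em network} is a finite acyclic directed graph with one O-D pair $r-s$, in which every link lies on a route from $r$ to $s$. Parallel links are allowed. Route flows $f_k\geq0$ add up to a fixed demand $q>0$. The travel time on link $a$ is a continuous, nonnegative, nondecreasing function $t_a(x_a)$ of its own flow. We write $c_k(\f)$ for the time of route $k$ and $v(\f)=\sum_kf_kc_k/q$ for the average time. The system of \citet{jin}, which is a replicator equation, and the convex objective function of \citet{bmw} are
\begin{equation}\label{system}
\dot f_k=-qf_k(c_k-v),\qquad z(\f)=\sum_a\int_0^{x_a}t_a(\omega)\,d\omega .
\end{equation}
The dot denotes differentiation in a decision variable $\tau$.

For a nonempty set $S$ of routes, an {\em $S$-equilibrium} is a minimizer of $z$ among the flows that use only routes in $S$. Equivalently, it is such a flow with $c_k\geq v$ for all $k\in S$. The next lemma follows from the standard entropy argument \citep[see][]{hs}.

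\begin{lemma}\label{limit}
A solution of (\ref{system}) whose initial state uses exactly the routes in $S$ converges to an $S$-equilibrium.
\end{lemma}
{\em Proof.} The set of used routes is $S$ for all finite $\tau$. For an $S$-equilibrium $\g$, the relative entropy $\sum_{g_k>0}g_k\ln(g_k/f_k)$ is nonnegative and has derivative $q\,{\bf c}(\f)\cdot(\g-\f)\leq q(z(\g)-z(\f))\leq0$. Hence $z(\f)-z(\g)$ is integrable, and some limit point $\g'$ is an $S$-equilibrium. The relative entropy formed with $\g'$ is nonincreasing and tends to zero along a subsequence. Thus $\f\to\g'$. \eop

Let $U(\f)$ be the set of used routes and $V(\f)=\{k:c_k<v\}$ the set of {\em shorter} routes. By Lemma \ref{limit}, the method takes the following form.

\begin{definition}[Run]
Given an initial set $S_0$, a {\em run} is a sequence of $S_i$-equilibria $\f^i$ with $S_{i+1}=U(\f^i)\cup V(\f^i)$. It ends at the first index $T$ for which $V(\f^T)$ is empty.
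\end{definition}
Thus $\f^T$ is a UE, and $T$ is both the number of perturbations and the number of PUE visited. Since $z$ decreases strictly, the sets $S_i$ are distinct. So $T<2^p$ on a network with $p$ routes.

\begin{lemma}\label{robust}
Suppose that, in an initial part of a run, each $\f^i$ is the only $S_i$-equilibrium and has no unused route with time exactly $v$. For small $\epsilon>0$, adding $\epsilon x_a$ to every $t_a$ leaves the sets $U(\f^i)$ and $V(\f^i)$ of this part unchanged.
\end{lemma}
{\em Proof.} By compactness and uniqueness, the new $S_i$-equilibria tend to $\f^i$ as $\epsilon\to0$. So used routes stay used, shorter routes stay shorter, and longer routes stay longer and hence unused. Induction on $i$ completes the proof. \eop

\section{When one perturbation suffices}
\subsection{All-or-nothing initial states}
\begin{theorem}\label{aon}
On every network, a run that starts from a single route has $T\leq1$.
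\end{theorem}
{\em Proof.} Let $\f^0$ use only $P$. The links of $P$ carry the largest possible flow, and all other links are empty. Therefore $c_Q(\f)-c_P(\f)\geq c_Q(\f^0)-c_P(\f^0)$ for every route $Q$ and every feasible $\f$. If $Q\notin S_1$, the right side is nonnegative. Since $P\in S_1$, we obtain $c_Q(\f^1)\geq c_P(\f^1)\geq v(\f^1)$. \eop

\subsection{Arbitrary initial states}
The nodes that lie on every route divide a network into {\em blocks} connected in series. Each block is itself a network, and a route is an arbitrary concatenation of one route from each block.

\begin{definition}[Crossing links]
Two links {\em cross} if some route uses both, some route uses neither, and each is used by some route that avoids the other.
\end{definition}

We first show that, without crossing links, drivers can be reassigned so that no link is both entered and left. The proof is an uncrossing argument, a familiar tool for cross-free families of sets \citep{eg}.

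\begin{lemma}\label{coupling}
Let $\f$ and $\g$ be route flows with equal totals in a block without crossing links, and let ${\bf x}$ and ${\bf y}$ be their link flows. There is a matrix $\mu\geq0$ with row sums $f_P$ and column sums $g_Q$ such that, whenever $\mu(P,Q)>0$,
\begin{equation}\label{conformal}
x_a>y_a\quad\forall\,a\in P\setminus Q,\qquad x_a<y_a\quad\forall\,a\in Q\setminus P.
\end{equation}
\end{lemma}
{\em Proof.} Among the nonnegative matrices with these sums, choose one that minimizes $\sum\mu(P,Q)|P\triangle Q|$. Suppose that a link $a$ lies in $P\setminus Q$ and in $Q'\setminus P'$, where $\mu(P,Q)$ and $\mu(P',Q')$ are positive. Move a small amount from these two entries to $(P,Q')$ and $(P',Q)$. Write $P_b=1$ if $b\in P$ and $P_b=0$ otherwise. Per unit moved, link $b$ changes the objective by
\[2(P_b-P'_b)(Q_b-Q'_b).\]
This equals $-2$ for $b=a$. It is positive only if $b$ lies on both of $P,Q$ and neither of $P',Q'$, or the other way round. In either case these four routes show that $a$ and $b$ cross, which is excluded. So the objective decreases, a contradiction. Hence no link is both entered and left, which gives (\ref{conformal}). \eop

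\begin{theorem}\label{structure}
The following properties of a network are equivalent.
\begin{enumerate}
\item For every demand, all strictly increasing link performance functions and every initial set, every run has $T\leq1$.
\item No two links in the same block cross.
\end{enumerate}
\end{theorem}
{\em Proof.} Assume the second property. Let $\f^0$ be a PUE and $\f^*$ a UE. In each block $j$, apply Lemma \ref{coupling} to the flows induced by $\f^0$ and $\f^*$. Divide each nonzero row of the matrix by its sum, and call the result $\bar\mu_j$. Send the share $\prod_j\bar\mu_j(P_j,Q_j)$ of the flow on each used route $P=P_1P_2\cdots$ to the route $Q=Q_1Q_2\cdots$. The resulting flow $\g$ has the link flows of $\f^*$, so it is a UE.

If a positive share goes from $P$ to $Q\neq P$, then (\ref{conformal}) and strict monotonicity give
\[c_Q(\f^0)-c_P(\f^0)<c_Q(\g)-c_P(\g)\leq0.\]
So $Q\in V(\f^0)$. Thus $\g$ uses only routes in $S_1$, and every $S_1$-equilibrium minimizes $z$ over all flows.

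Conversely, suppose that links $a$ and $b$ of one block cross. We select a few routes of this block and one route in each other block. Links outside the selection get the constant time 100, and selected links get time zero unless stated otherwise. The demand is 9. Below, the origin, destination and routes are those of the block.

{\em Case 1: no inner node has both two paths from the origin and two paths to the destination.} Then every route has a link used by no other route. Indeed, take the last node of the route, other than the destination, that has a unique path from the origin. The next node has a unique path to the destination, so the link between them is as required.

Select routes $P_{11},P_{00},P_{10},P_{01}$, where the subscripts record the use of $a$ and $b$. Every other route contains an unselected link. Put $t_a(x)=t_b(x)=x$, and give one private link of each selected route the time $0,6,1,4$, respectively. From $S_0=\{P_{11},P_{00}\}$ the run begins as follows.
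\begin{center}
\begin{tabular}{|c|c|c|}\hline
&flows on $P_{11},P_{00},P_{10},P_{01}$&times\\\hline
$\f^0$&$3,\ 6,\ 0,\ 0$&$6,\ 6,\ 4,\ 7$\\
$\f^1$&$1,\ 4,\ 4,\ 0$&$6,\ 6,\ 6,\ 5$\\\hline
\end{tabular}
\end{center}

{\em Case 2: some inner node has two paths from the origin and two paths to the destination.} Call two distinct, internally disjoint paths with common ends a {\em bubble}. The block contains a subnetwork $\Gamma$ from origin to destination that consists, in series, of a path, a bubble ending at a node $w$, a path from $w$ to a node $u$, a bubble starting at $u$, and a path. The three paths may be trivial. Choose $\Gamma$ so that the middle path has as few links as possible.

Some route avoids $w$, since $w$ is an inner node of a block. This route contains a path $E$ from a node of $\Gamma$ upstream of $w$ to a node of $\Gamma$ downstream of $w$, with no link or inner node in $\Gamma$. If $E$ ended on the middle path, it would form a new first bubble with a path of $\Gamma$ and shorten the middle path. So $E$ ends strictly downstream of $u$.

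Let $a_0,a_1$ be the links of $\Gamma$ entering $w$, and $b_0,b_1$ those leaving $u$. Select $\Gamma\cup E$. It has exactly five routes: the routes $P_{ij}$ through $a_i$ and $b_j$, and one route $Q$ through $E$, which avoids these four links. Give $a_0,a_1,b_0,b_1$ the functions $x,x,x+2,2x$, and give one link of $E$ the time 3. From $S_0=\{P_{00},P_{11}\}$ the run begins as follows.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
&flows on $P_{00},P_{11},P_{10},P_{01},Q$&times\\\hline
$\f^0$&$5,\ 4,\ 0,\ 0,\ 0$&$12,\ 12,\ 11,\ 13,\ 3$\\
$\f^1$&$0.5,\ 1,\ 0,\ 0,\ 7.5$&$3,\ 3,\ 3.5,\ 2.5,\ 3$\\\hline
\end{tabular}
\end{center}

In both cases $P_{01}$ is shorter in $\f^1$, so $T\geq2$. The displayed equilibria are unique, because the flows on links of positive slope are unique and, with the demand, determine the route flows on $S_0$ and on $S_1$. Lemma \ref{robust} now makes all functions strictly increasing. \eop

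\subsection{Examples}
Parallel links do not cross, which explains the example of \citet{jin}. More generally, the second property in Theorem \ref{structure} holds if, within each block, the sets of routes through any two links are nested or disjoint. This covers extension-parallel networks connected in series.

The property also holds for a one-way ladder, with rails $r=u_0\to\cdots\to u_m$ and $w_0\to\cdots\to w_m=s$ and rungs $u_j\to w_j$. If we number the routes by their rungs, each link serves an initial segment of the routes, a final segment, or a single route. For $m=2$ this is Braess's network up to subdivision.

The property fails for two pairs of parallel links in series, bypassed by one link from $r$ to $s$. This network is series-parallel.

\section{When exponentially many perturbations are needed}
We work with an auxiliary model suggested by the classical analogy between quadratic programs and networks of resistors and diodes \citep{dennis}.

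\subsection{Circuits and schedules}
A {\em circuit} has junctions $0,1,\dots,N$, where $N\geq1$. Given a value $\pi_u$ at each junction, the {\em rest value} of junction $u\geq1$ is
\[\rho_u(\pi)=b_u+\sum_{p<u}\omega_{up}\pi_p,\qquad\omega_{up}\geq0,\quad\sum_{p<u}\omega_{up}=1.\]
The junction is {\em at rest} if $\pi_u=\rho_u(\pi)$. The circuit also has {\em switches} $e=(u,w)$, each with a threshold $\theta_e\geq1$ and an {\em excess} $g_e(\pi)=\pi_u-\pi_w-\theta_e$. With directions ignored, the switches must form a forest. All data are rational.

\begin{definition}[State and schedule]
A vector $\pi$ with $\pi_0=0$ is a {\em state} if it satisfies three conditions.
\begin{itemize}
\item[(S1)] Each switch is {\em tight} ($g_e=0$), {\em violated} ($g_e\geq1$) or {\em slack} ($g_e\leq-1$).
\item[(S2)] In each component formed by the tight switches, isolated junctions included, the least junction is $0$ or is at rest. We call it the root.
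\item[(S3)] Let $C$ be the part cut off from its root by deleting a tight switch $(u,w)$, and let $h=\min C$. Then $\pi_h-\rho_h(\pi)\leq-1$ if $u\in C$, and $\pi_h-\rho_h(\pi)\geq1$ if $w\in C$.
\end{itemize}
A switch is {\em active} if it is tight or violated. A {\em schedule} is a sequence of states $\pi^0,\dots,\pi^M$ in which $\pi^0$ has no tight switch, $\pi^M$ is the only state without a violated switch, and the following rule holds.
\begin{itemize}
\item[(R)] A switch that is tight in $\pi^{i+1}$ is active in $\pi^i$. A switch that is violated in $\pi^{i+1}$ is slack in $\pi^i$.
\end{itemize}
\end{definition}

\subsection{From circuits to road networks}
\begin{lemma}\label{realize}
Let a circuit have a schedule $\pi^0,\dots,\pi^M$, and let the integer $\Delta$ bound all $|\pi^i_u|$ and $|b_u|$. Let $\ell$ be the number of junctions, plus the number of switches, plus twice the number of positive weights. From the circuit and $\Delta$, one can construct in polynomial time a network and a demand with these properties.
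\begin{enumerate}
\item There are $\ell+3$ routes, each of at most four links. The link performance functions are affine with nonnegative rational coefficients, and $z$ is strictly convex in the route flows.
\item The run from the two shortest free-flow routes has $T=M+1$.
\item Each switch has its own route. This route is used, shorter or longer in $\f^{i+1}$ according as the switch is tight, violated or slack in $\pi^i$.
\end{enumerate}
\end{lemma}
{\em Proof.} Put $y=(N+1)\ell$, and enlarge $\Delta$ if necessary so that $\Delta\geq y$. Define
\[W=100N^2\Delta,\quad R=2W^{N+1},\quad\Theta=6\Delta+\tfrac12,\quad\zeta=\frac{4R\ell+y-2}{\Theta-2y}>1.\]
The demand is $q=(\zeta+2)\Theta$. The nodes are $r,o,o',s$ and two nodes $u^-,u^+$ for each junction. The links are as follows.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
&links&travel times\\\hline
outer links&$r\to o$,\ \ $o\to o'$,\ \ $r\to o'$&$\zeta x$,\ \ $0$,\ \ $1$\\
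&$o'\to s$,\ \ $r\to s$&$x$,\ \ $x$\\\hline
junction $u$&$o\to u^-$,\ \ $u^+\to s$&$Rx$,\ \ $Rx$\\
&$u^-\to u^+$&$6\Delta$\\\hline
weight $\omega_{up}>0$&$p^-\to u^+$&$2\Delta+b_u+2W^ux/\omega_{up}$\\
&$u^-\to p^+$&$2\Delta-b_u+2W^ux/\omega_{up}$\\\hline
switch $e=(u,w)$&$w^-\to u^+$&$6\Delta+\theta_e$\\\hline
\end{tabular}
\end{center}
There are $\ell$ {\em middle links}, from a minus node to a plus node. Each lies on exactly one route, which we call a junction, weight or switch route. The remaining routes are $Q_1=(r,o,o',s)$, $Q_2=(r,s)$ and $Q_3=(r,o',s)$.

Consider a change of route flows that preserves the flow on all links of positive slope. It vanishes on the weight routes. Comparing $o\to u^-$ with $u^+\to s$ shows that its values on the switch routes form a circulation on a forest, so they vanish. It then vanishes on the junction routes and on $Q_1,Q_2,Q_3$. Thus $z$ is strictly convex, and every $S$-equilibrium is unique.

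{\em Step 1: approximating a state.} Fix a state $\pi$ of the schedule. Write $d_{up}=\phi_u-\phi_p-b_u$, and let $\phi\in\mathbb{R}^{N+1}$ minimize
\[E(\phi)=\sum_{u,p}\frac{\omega_{up}d_{up}^2}{2W^u}+\sum_u\frac{\phi_u^2}{R}\]
subject to $g_e(\phi)=0$ for the switches tight in $\pi$. There are multipliers $\lambda_e$, taken to be zero on the other switches, with
\begin{equation}\label{balance}
\frac{\partial E}{\partial\phi_u}+\sum_{e=(u,\cdot)}\lambda_e-\sum_{e=(\cdot,u)}\lambda_e=0,\qquad\forall\,u.
\end{equation}
Summing over all $u$ gives $\sum_u\phi_u=0$. Put $\epsilon_u=\phi_u-\phi_0-\pi_u$ and $\epsilon=\max_u|\epsilon_u|$. Then $|\phi_u|\leq2(\Delta+\epsilon)$ and $|d_{up}|\leq3(\Delta+\epsilon)$.

For any set $C$ of junctions with $h=\min C\geq1$, we have
\begin{equation}\label{dominant}
\Big|W^h\sum_{u\in C}\frac{\partial E}{\partial\phi_u}-\big(\phi_h-\rho_h(\phi)\big)\Big|\leq\eta,\qquad\eta=\frac{5N(\Delta+\epsilon)}{W}.
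\end{equation}
To see this, consider the first sum in $E$, multiplied by $W^h$. Its terms with $u<h$ do not involve $C$. Those with $u=h$ contribute exactly $\phi_h-\rho_h(\phi)$, and those with $u>h$ contribute at most $3N(\Delta+\epsilon)/W$ in absolute value. The second sum contributes at most $2N(\Delta+\epsilon)/W$.

The error $\epsilon_u$ is constant on each tight component and zero on that of junction 0. For a component with root $h\geq1$, summing (\ref{balance}) over it and using (\ref{dominant}) gives $|\phi_h-\rho_h(\phi)|\leq\eta$. By (S2), $|\epsilon_h|\leq\eta+\max_{p<h}|\epsilon_p|$. Hence $\epsilon\leq N\eta=(\Delta+\epsilon)/(20\Delta)$, and so $\epsilon,\eta\leq1/19$.

By (S1), $g_e(\phi)$ therefore has the same sign as $g_e(\pi)$. For a tight switch $e$, sum (\ref{balance}) over the set $C$ of (S3). Together with (\ref{dominant}) and the signs in (S3), this shows that $W^h\lambda_e$ is within $3/19$ of $|\pi_h-\rho_h(\pi)|$. The latter lies in $[1,3\Delta]$, so $0<\lambda_e<1$.

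{\em Step 2: the flow of a state.} Put flow $\lambda_e$ on each switch link. Put
\[\frac{\omega_{up}(4\Delta+d_{up})}{2W^u}\quad\mbox{and}\quad\frac{\omega_{up}(4\Delta-d_{up})}{2W^u}\]
on the weight links $p^-\to u^+$ and $u^-\to p^+$, respectively. Both amounts lie in $(0,1)$. Put $\ell+\phi_u/R$ on $o\to u^-$ and $\ell-\phi_u/R$ on $u^+\to s$. By (\ref{balance}), conservation at $u^-$ and at $u^+$ requires the same flow on $u^-\to u^+$. This flow is positive, since $|\phi_u|<R$ and at most $\ell-1$ other middle links leave $u^-$, each carrying less than 1.

The middle links carry $y$ in total. The time from $o$ to $s$ is $2R\ell+6\Delta$ on junction and weight routes, and $2R\ell+6\Delta-g_e(\phi)$ on the route of switch $e$. Put $\Lambda=\zeta y+2R\ell+6\Delta$, and assign the flows $0,\Lambda,\Lambda-1$ to $Q_1,Q_2,Q_3$. The choice of $\zeta$ makes the total flow $q$. All used routes take time $\Lambda$, while $Q_1$ takes $\Lambda+\zeta y-1>\Lambda$. The shorter routes are exactly those of the violated switches. Denote this flow by $\f[\pi]$.

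{\em Step 3: the run.} Only $Q_1$ and $Q_2$ have free-flow time zero, so they form $S_0$. In $\f^0$ they carry $\Theta$ and $(\zeta+1)\Theta$, and $Q_1$ takes time $\Theta$ from $o$ to $s$. Junction and weight links have free-flow times at most $6\Delta$, and switch links have times at least $6\Delta+1$. Route $Q_3$ is shorter because $\zeta\Theta>1$. So $S_1$ consists of all routes except the switch routes, and $\f^1=\f[\pi^0]$.

Suppose that $\f^{i+1}=\f[\pi^i]$ with $i<M$. Then $S_{i+2}$ consists of $Q_2$, $Q_3$, the junction and weight routes, and the routes of the switches active in $\pi^i$. By (R), this set contains every used route of $\f[\pi^{i+1}]$ and none of its shorter routes. Hence $\f^{i+2}=\f[\pi^{i+1}]$. \eop

\subsection{A binary counter}
Since every shorter route is admitted, the high digits of a counter must be kept from changing too early. Here a digit above the first changes only when four switches are active together, and the lower digits make them active in alternating pairs. Related ways of stalling a rule that takes all improvements appear in \citet{ss} and \citet{friedmann}.

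Let $n\geq2$, $d=3^{n+1}$, $D\geq6d$ and $m_j=2d-2\cdot3^j$. We use the same symbol for a junction and its value. In order, the junctions are
\[0,\ X_n,\ Y_n,\ X_{n-1},\ \dots,\ Y_1,\ X_0=Z,\]
followed by $A_j,B_j,C_j$ for $2\leq j\leq n$. Their rest values are as follows.
\begin{center}
\begin{tabular}{|l|cccccc|}\hline
junction&$X_n$&$Y_j$&$X_{j-1}$&$A_j$&$B_j$&$C_j$\\
rest value&$D$&$X_j$&$Y_j$&$Z$&$Y_j/2$&$Z/2$\\\hline
\end{tabular}
\end{center}
Any weight not shown is placed on junction 0.

For $1\leq j\leq n$ there is a switch $\kappa_j=(X_j,X_{j-1})$ with threshold 4. There is also a path of switches from $Y_j$ to 0, called {\em gate $j$}. Gate 1 is the single switch $\beta_1=(Y_1,0)$ with threshold $m_1$. For $j\geq2$, gate $j$ has four switches.
\begin{center}
\begin{tabular}{|l|cccc|}\hline
switch&$\alpha_j$&$\beta_j$&$\gamma_j$&$\delta_j$\\
ends&$(Y_j,A_j)$&$(A_j,B_j)$&$(B_j,C_j)$&$(C_j,0)$\\
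threshold&$4j-6$&$d-2\cdot3^j-6j+9$&$2j-3$&$d$\\\hline
\end{tabular}
\end{center}
These thresholds add up to $m_j$. They lie in $[1,d]$ because $3^j\geq6j-8$. A gate is {\em closed} if all its switches are tight, which fixes its junctions and gives $Y_j=m_j$. Otherwise it is {\em open}.

For $0\leq\nu<2^n$, number the binary digits of $\nu$ from 1, starting with the lowest. Let $I$ be the set of digits equal to one. If $\nu<2^n-1$, let $i=i(\nu)$ be the lowest digit equal to zero. We define a vector $H(\nu)$, in which $Z$ is high, and for $\nu<2^n-1$ a vector $L(\nu)$, in which $Z$ is low.
\begin{itemize}
\item In $H(\nu)$, $X_j=D-4|\{l\in I:l>j\}|$ for all $j$, and the gates in $I$ are closed. If $i$ exists and $i\geq2$, then $A_i=Z+2$ and $C_i=Z/2+1$.
\item In $L(\nu)$, the $X_j$ with $j\geq i$ are as in $H(\nu)$. Gate $i$ and the gates $j\in I$ with $j>i$ are closed.
\end{itemize}
All remaining junctions are at rest. In particular, in $L(\nu)$ all $X_j$ and $Y_j$ with $j<i$ equal $m_i$.

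\begin{lemma}\label{counter}
The sequence $H(0),L(0),H(1),L(1),\dots,H(2^n-1)$ is a schedule.
\end{lemma}
{\em Proof.} We begin with (S1). In $H(\nu)$ all $X_j$ lie in $[D-d,D]$. The switch $\kappa_j$ is tight for $j\in I$ and has excess $-4$ otherwise. If gate 1 is open, $\beta_1$ is violated. In an open gate $j\geq2$, both $\beta_j$ and $\delta_j$ have excess at least $D/2-2d\geq d$. Also, $Y_j-Z$ is four times the number of ones below digit $j$. For $j=i$ it equals $4j-4$, so $\alpha_i$ and $\gamma_i$ are tight. For $j>i$ it is at most $4j-8$, so $\alpha_j$ and $\gamma_j$ are slack.

In $L(\nu)$ we have $Z=m_i<2d$. The switch $\kappa_i$ is violated, the $\kappa_j$ with $j\in I$ and $j>i$ are tight, and the other $\kappa_j$ have excess $-4$. If $i>1$, then $\beta_1$ has excess $m_i-m_1\leq-12$. In every open gate $j\geq2$, the excess of $\delta_j$ is $-3^i$. If $j>i$, then $Y_j\geq5d$, so $\alpha_j$ and $\gamma_j$ are violated and $\beta_j$ is slack. If $j<i$, then $Y_j=Z$, so $\alpha_j$ and $\gamma_j$ are slack, and the excess of $\beta_j$ is
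\[-3^i+2\cdot3^j+6j-9\leq-3^j+6j-9\leq-1.\]

Condition (S2) follows from the definitions. In particular, $X_{j-1}=Y_j$ whenever $\kappa_j$ is not tight. For (S3) there are three kinds of tight switch.
\begin{enumerate}
\item A switch of a closed gate cuts off a part that contains its first end. The least junction there is $Y_j$, which is at least $3d$ below its rest value.
\item A tight $\kappa_j$ cuts off a part whose least junction is its second end $X_{j-1}$. This is at least $3d$ above its rest value.
\item In $H(\nu)$, the switches $\alpha_i$ and $\gamma_i$ cut off their second ends. These exceed their rest values by 2 and 1.
\end{enumerate}

It remains to check (R). From $H(\nu)$ to $L(\nu)$, the newly tight switches belong to gate $i$, all of which was active. The violated switches of $L(\nu)$ are $\kappa_i$ and the $\alpha_j,\gamma_j$ of open gates $j>i$, and these were slack.

From $L(\nu)$ to $H(\nu+1)$, the set of closed gates is unchanged, and the violated switch $\kappa_i$ becomes tight. The only other newly tight switches are $\alpha_j$ and $\gamma_j$ with $j=i(\nu+1)\geq2$. In that case $i(\nu)=1$, so they were violated. The violated switches of $H(\nu+1)$ are the $\beta$ and $\delta$ switches of open gates, and these were slack.

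Finally, $H(0)$ has no tight switch, and only $H(2^n-1)$ has no violated switch. \eop

\begin{theorem}\label{exponential}
For every $n\geq2$ there are a network and a demand for which the run from the two shortest free-flow routes visits exactly $2^{n+1}-1$ PUE. The network has $24n-9$ routes, each of at most four links. Its link performance functions are affine, with nonnegative rational coefficients of $O(n^2)$ bits.
\end{theorem}
{\em Proof.} The counter has $5n-1$ junctions, $5n-3$ switches and $7n-4$ positive weights, so $\ell=24n-12$. Its schedule has $M=2^{n+1}-2$. Apply Lemma \ref{realize} with $\Delta=D=6d$. \eop

{\bf Remarks}.
\begin{enumerate}
\item Since $T<2^p$ with $p$ routes, the worst case is $2^{\Theta(p)}$.
\item By Lemma \ref{robust}, the same number of PUE occurs with strictly increasing affine functions.
\item The same number occurs from the $K$ shortest routes for any $K\geq2$. Replace the link $r\to s$ by $K-1$ parallel links with times $(K-1)x$.
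\item Every PUE after the first has the same O-D travel time $\Lambda$ as the UE. The travel time therefore gives no sign of how far the run has advanced.
\end{enumerate}

\subsection{An example}
For $n=2$ and $D=162$, we have $m_1=48$ and $m_2=36$, and gate 2 has thresholds $2,6,1,27$. Table \ref{two} lists the schedule. Half of gate 2 is violated from the start, but the gate closes only after the first digit has become one.
\begin{table}[h]
\begin{center}
\begin{tabular}{|c|r|l|l|}\hline
state&$Z$&tight&violated\\\hline
$H(0)$&162&none&$\beta_1,\beta_2,\delta_2$\\
$L(0)$&48&$\beta_1$&$\kappa_1,\alpha_2,\gamma_2$\\
$H(1)$&158&$\beta_1,\kappa_1,\alpha_2,\gamma_2$&$\beta_2,\delta_2$\\
$L(1)$&36&gate 2&$\kappa_2$\\
$H(2)$&158&gate 2, $\kappa_2$&$\beta_1$\\
$L(2)$&48&gate 2, $\kappa_2,\beta_1$&$\kappa_1$\\
$H(3)$&154&all&none\\\hline
\end{tabular}
\caption{The schedule of the two-digit counter}\label{two}
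\end{center}
\end{table}

\section{The complexity of predicting a run}
\subsection{Memory cells}
We attach {\em cells} to the counter. A cell has a level $j\in\{1,\dots,n-1\}$, a quota $k\in\{1,2\}$ and four inputs. An input is either positive, of the form ``digit $l$ is one'' or ``cell $G$ is set'', or negative, of the form ``digit $l$ is zero''. Two of the four inputs are always copies of ``digit $n$ is one''.

No cell is set at $\nu=0$. If $2^j$ divides $\nu+1$, that is, if $i(\nu)>j$, the cell is not set at $\nu+1$. Otherwise it is set at $\nu+1$ exactly when, at $\nu$, it is set or has at least $k$ true inputs. The two fixed inputs are false for $\nu<2^{n-1}$, and they ensure that every cell is set at $\nu=2^n-1$.

Take $\sigma=100d$ and $D=\sigma^2$. For each cell $F$, add a junction $Y_F$ after those of the counter. After all of these, add $A_F,B_F,C_F$ for each cell. Every input now refers to a junction $Y$, namely $Y_l$ or $Y_G$. The rest value of $Y_F$ is
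\[X_j+\sum_{\rm negative}\frac{Y-X_j}{\sigma},\]
where the sum runs over the negative inputs. The rest values of $A_F,B_F,C_F$ are $Z_F$, $Y_F/2$ and $Z_F/2$, where
\[Z_F=Z+\sum_{\rm positive}\frac{Y-Z}{\sigma}-\sum_{\rm negative}\sigma .\]
The gate of $F$ consists of switches $\alpha_F,\beta_F,\gamma_F,\delta_F$ along $Y_F,A_F,B_F,C_F,0$. Their thresholds are $\theta,10\sigma,\theta/2,10\sigma$, with $\theta=(k-\frac12)\sigma$. The switches still form a forest.

\begin{lemma}\label{cells}
The schedule of Lemma \ref{counter} extends to this circuit, with all values in $[-D,D]$. The gate of $F$ is open in $H(0)$, and it is closed in $L(\nu)$ and in $H(\nu+1)$ exactly when $F$ is set at $\nu+1$.
\end{lemma}
{\em Proof.} Close the gates as stated. In an open gate, put $Y_F$ and $B_F$ at rest, and let $g=Y_F-Z_F-\theta$. If $g>0$ and $\alpha_F,\gamma_F$ were active in the preceding state, make them tight by putting $A_F=Z_F+g$ and $C_F=A_F/2$. Otherwise leave $A_F$ and $C_F$ at rest, so that these two switches have excesses $g$ and $g/2$.

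A closed gate has $0<Y_F<23\sigma$. In an open gate, $Y_F$ lies in $[0,D]$ and within $2\sigma$ of $X_j$. So every $X$ and $Y$ junction is within $25\sigma$ of $0$ or of $D$. Each of the four fractions in the rest values is therefore within 50 of $0$, $\sigma$ or $-\sigma$. An open gate is in one of three situations.
\begin{enumerate}
\item[(a)] The state is $H(\nu)$. Then $Y_F-Z_F$ is within $d+200\leq\sigma/4$ of $\sigma$ times the number of true inputs. So $|g|\geq\sigma/4$, and $g>0$ exactly when the quota is met. Since $A_F\geq D-5\sigma$ and $B_F\leq D/2$, the switches $\beta_F$ and $\delta_F$ are violated.
\item[(b)] The state is $L(\nu)$ with $i(\nu)\leq j$. In $H(\nu)$ the gate was open and the quota was not met, so $\alpha_F$ and $\gamma_F$ were slack. Now $Y_F\geq D-3\sigma$ and $A_F=Z_F\leq5\sigma$. Thus $\alpha_F,\gamma_F$ are violated and $\beta_F,\delta_F$ are slack.
\item[(c)] The state is $L(\nu)$ with $i(\nu)>j$. Then $X_j=Z<2d$, and $Y_F-Z_F$ is within 200 of a multiple of $\sigma$. So again $|g|\geq\sigma/4$. Since $A_F\leq\max(Y_F,Z_F)\leq5\sigma$, the switches $\beta_F$ and $\delta_F$ are slack.
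\end{enumerate}
This proves (S1), and (S2) holds by construction. A gate is closed only when $X_j\geq D-d$, so $Y_F$ is then at least $D-26\sigma$ below its rest value. The raised junctions of an open gate exceed their rest values by $g$ and $g/2$. This proves (S3) for the new switches. They meet the old switches only at junction 0, so the conditions for the counter are unaffected. All values lie in $[-2\sigma,D]$.

For $\alpha_F$ and $\gamma_F$ in an open gate, (R) holds by construction. The switches $\beta_F$ and $\delta_F$ are violated only in (a), and the preceding state, if any, falls under (b) or (c). A gate passes from open to closed only after (a) with its quota met, when all four switches are active. Finally, no switch is tight in the first state, and every gate is closed in the last. \eop

\subsection{Evaluation of quantified formulas}
\begin{theorem}\label{pspace}
Consider networks with routes of at most four links, rational demand, affine link performance functions with nonnegative rational coefficients, and $z$ strictly convex in the route flows. Given such a network, an initial set and a route, it is PSPACE-complete to decide whether the route is used in some equilibrium of the run. This remains true when the initial set consists of the two shortest free-flow routes.
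\end{theorem}
{\em Proof.} There are polynomially many routes, and $\f^i$ is the unique solution of a convex quadratic program determined by $S_i$. Such programs with rational data can be solved exactly in polynomial time \citep{ktk}. Hence the run can be followed in polynomial space.

For hardness, we reduce from the PSPACE-complete problem of evaluating a quantified Boolean formula \citep{sm}. Write the formula as $\Psi_p$, where $\Psi_l$ is $\exists\xi_l\Psi_{l-1}$ or $\forall\xi_l\Psi_{l-1}$, and $\Psi_0$ is built from literals by $m\geq1$ binary conjunctions and disjunctions. Let $h$ be least with $2^h>m+2p$. Put $n=h+p+1$, and identify $\xi_l$ with digit $h+l$.

Until the last paragraph we consider only $\nu<2^{n-1}$. There a quota of 2 or 1 expresses the conjunction or disjunction of the two free inputs of a cell. Introduce a cell of level $h$ for each connective of $\Psi_0$, with its two arguments as inputs. Let $G_0$ be the cell of the outermost connective. For $1\leq l\leq p$, introduce three cells of level $h+l$:
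\begin{itemize}
\item for $b=0,1$, a cell $F_l^b$ for the conjunction of ``$G_{l-1}$ is set'' and ``$\xi_l=b$'';
\item a cell $G_l$ for the disjunction of $F_l^0$ and $F_l^1$ if $\xi_l$ is existential, and for their conjunction otherwise.
\end{itemize}

An {\em $l$-period} is a range of $2^{h+l}$ consecutive values of $\nu$ that starts at a multiple of $2^{h+l}$. The variables $\xi_{l+1},\dots,\xi_p$ are constant on it, and the cells of level $h+l$ are cleared at its start and at no other point of it. Number its last $2^h$ values as positions $0,\dots,2^h-1$. We claim that, if $\Psi_l$ is false on an $l$-period, then $G_l$ is never set during it. If $\Psi_l$ is true, then $G_l$ is set from position $m+2l$ to the end.

For $l=0$ this follows by induction on subformulas, each connective taking one step. For $l\geq1$, the two halves of the period are $(l-1)$-periods with $\xi_l=0$ and $\xi_l=1$. By induction, $F_l^b$ becomes set if and only if $\Psi_{l-1}$ is true for $\xi_l=b$. In that case it is set by position $m+2l-1$ of its half, and it stays set for the rest of the $l$-period. One more step gives the claim. Consequently $\Psi_p$ is true if and only if $G_p$ is set at some $\nu<2^{n-1}$.

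Finally, add a last junction $O$ with rest value $Y_{G_p}$, and a switch $\chi=(Y_n,O)$ with threshold $D/2$. With $O$ at rest, the excess of $\chi$ has absolute value at least $D/2-50\sigma$. It is positive exactly when gate $n$ is open and the gate of $G_p$ is closed. If it is positive and $\chi$ was active in the preceding state, raise $O$ to make $\chi$ tight. Otherwise leave $O$ at rest. This preserves (S1)--(S3) and (R), and $\chi$ is slack in the first and last states. Gate $n$ is open precisely up to $H(2^{n-1}-1)$, and if $G_p$ is set at $\nu$, its gate is closed in both $L(\nu-1)$ and $H(\nu)$. So $\chi$ is tight in some state if and only if $\Psi_p$ is true. The circuit has polynomial size, and Lemma \ref{realize} with $\Delta=D$ completes the reduction. \eop

\section{Discussions}
We have counted the PUE visited by the perturbation-based method on acyclic networks with one O-D pair. A single perturbation is enough from an all-or-nothing state. For strictly increasing link performance functions, it is always enough from every state exactly when no block has crossing links. On general networks, starting from two routes can produce an exponentially long chain of PUE whose course is PSPACE-complete to predict, although the UE at its end can be computed in polynomial time.

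The two negative results concern exact equilibria. The slopes in our networks span an exponential range, and after the first perturbation the available savings are an exponentially small fraction of the trip time. The results therefore do not bound the work needed to reach a fixed relative gap. Nor do they cover implementations that stop Euler's method early and keep small flows on routes that are being abandoned.

Two questions remain open. Theorem \ref{structure} shows that a series-parallel network can need two perturbations, but we do not know how many it can need. We also do not know whether, by perturbing toward well-chosen subsets of the shorter routes, one can always reach UE through polynomially many PUE.

\begin{thebibliography}{99}
\bibitem[Acemoglu et~al.(2018)]{ammo} D. Acemoglu, A. Makhdoumi, A. Malekian, and A. Ozdaglar. Informational Braess' paradox: the effect of information on traffic congestion. {\em Operations Research}, 66:893--917, 2018.
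\bibitem[Beckmann et~al.(1956)]{bmw} M. Beckmann, C. B. McGuire, and C. B. Winsten. {\em Studies in the Economics of Transportation}. Yale University Press, 1956.
\bibitem[De~Loera et~al.(2020)]{dhr} J. A. De Loera, J. Haddock, and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. {\em SIAM Journal on Computing}, 49:138--169, 2020.
\bibitem[Dennis(1959)]{dennis} J. B. Dennis. {\em Mathematical Programming and Electrical Networks}. Technology Press and Wiley, 1959.
\bibitem[Disser and Mosis(2026)]{dm} Y. Disser and N. Mosis. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680, 2026.
\bibitem[Disser and Skutella(2015)]{ds} Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. In {\em Proceedings of SODA}, 2015.
\bibitem[Edmonds and Giles(1977)]{eg} J. Edmonds and R. Giles. A min-max relation for submodular functions on graphs. {\em Annals of Discrete Mathematics}, 1:185--204, 1977.
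\bibitem[Fearnley(2010)]{fearnley} J. Fearnley. Exponential lower bounds for policy iteration. In {\em Proceedings of ICALP}, 2010.
\bibitem[Fearnley and Savani(2016)]{fs} J. Fearnley and R. Savani. The complexity of all-switches strategy improvement. In {\em Proceedings of SODA}, 2016.
\bibitem[Fotakis(2010)]{fotakis} D. Fotakis. Congestion games with linearly independent paths: convergence time and price of anarchy. {\em Theory of Computing Systems}, 47:113--136, 2010.
\bibitem[Friedmann(2009)]{friedmann} O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. In {\em Proceedings of LICS}, 2009.
\bibitem[Hofbauer and Sigmund(1998)]{hs} J. Hofbauer and K. Sigmund. {\em Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.
\bibitem[Jin(2007)]{jin} W.-L. Jin. A dynamical system model of the traffic assignment problem. {\em Transportation Research Part B}, 41:32--48, 2007. arXiv:math/0503283.
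\bibitem[Kozlov et~al.(1979)]{ktk} M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. Polynomial solvability of convex quadratic programming. {\em Soviet Mathematics Doklady}, 20:1108--1111, 1979.
\bibitem[Leventhal et~al.(1973)]{lnt} T. Leventhal, G. Nemhauser, and L. Trotter. A column generation algorithm for optimal traffic assignment. {\em Transportation Science}, 7:168--176, 1973.
\bibitem[Milchtaich(2006)]{milchtaich} I. Milchtaich. Network topology and the efficiency of equilibrium. {\em Games and Economic Behavior}, 57:321--346, 2006.
\bibitem[Schurr and Szab\'o(2005)]{ss} I. Schurr and T. Szab\'o. Jumping doesn't help in abstract cubes. In {\em Proceedings of IPCO}, 2005.
\bibitem[Stockmeyer and Meyer(1973)]{sm} L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In {\em Proceedings of STOC}, 1973.
\bibitem[Wardrop(1952)]{wardrop} J. G. Wardrop. Some theoretical aspects of road traffic research. {\em Proceedings of the Institution of Civil Engineers, Part II}, 1:325--378, 1952.
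\bibitem[Zadeh(1973)]{zadeh} N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. {\em Mathematical Programming}, 5:255--266, 1973.
\end{thebibliography}
\end{document}
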